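\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Dom}{\operatorname{Dom}}

\title{A short proof of the synthesis of the optimal tracking control for systems with persistent memory in $\R^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract:} We consider quadratic tracking on a finite time interval for a linear Volterra integrodifferential equation in $\R^d$, with continuous memory kernel and continuous reference signal. Pandolfi synthesized the optimal control by means of a Riccati system and two linear equations, and wrote these equations in a state space with finite memory. We give a short proof of these results under the same assumptions. The coefficients of the synthesis are defined in closed form, in terms of the inverse of the identity plus a Gramian. A single product rule then gives their differential equations, the optimality of the feedback and the state space form of the equations.

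\medskip

{\bf Key words:} Volterra integrodifferential equations, tracking, Riccati equation, Gramian

\section{Introduction}

Let $T>0$ and let $A$, $B$, $C$ be constant real matrices of sizes $d\times d$, $d\times m$, $p\times d$. The $d\times d$ memory kernel $N(t)$ and the reference signal $y(t)\in\R^p$ are \emph{continuous on $[0,T]$}. These are the only assumptions of the paper. In particular, no commutation property is required.

The state at time $\tau\in[0,T]$ consists of a present value and a history:
\[
\Xi_\tau=(\hat\xi,\tilde\xi)\in M^2_\tau=\R^d\times L^2(0,\tau;\R^d)\,,\qquad M_0^2=\R^d\,.
\]
Given $\Xi_\tau$ and a control $u\in L^2(\tau,T;\R^m)$, the evolution is determined by
\begin{equation}\label{eq:system}
\begin{gathered}
w'(t)=Aw(t)+\int_0^t N(t-s)w(s)\dd s+Bu(t)\,,\qquad \tau<t<T\,,\\
w(\tau)=\hat\xi\,,\qquad w=\tilde\xi\ \text{ on }(0,\tau)\,,
\end{gathered}
\end{equation}
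and the state at a later time $t$ is $\Xi_t=(w(t),w|_{(0,t)})\in M_t^2$. The tracking problem consists in computing
\begin{equation}\label{eq:cost}
W_\tau(\Xi_\tau)=\inf_u J_\tau(\Xi_\tau;u)\,,\qquad
J_\tau(\Xi_\tau;u)=\int_\tau^T\left[\,\|Cw(t)-y(t)\|^2+\|u(t)\|^2\,\right]\dd t\,,
\end{equation}
together with the control which attains the infimum.

The main result of Pandolfi's paper~\cite{Pand24} is the synthesis of this control. The function $W_\tau$ is a quadratic polynomial of the state, the optimal control is an affine feedback, and their coefficients solve six differential equations \cite[Sect.~3.1]{Pand24}. The five equations needed for the feedback can also be written in terms of operators on $M^2_\tau$ \cite[Sect.~4]{Pand24}. Our goal is a short proof of these facts, which are stated in Theorems~\ref{thm:synthesis} and~\ref{thm:operator}.

From the theory of Volterra equations we use only the following elementary fact (see~\cite{GLS}). It is proved by integrating the equation and applying Picard iteration.
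\begin{itemize}
\item[\bf (V)] If the matrices $A_1(t)$, $N_1(t,s)$ are continuous for $\tau\le s\le t\le T$ and $h$ is integrable, then the equation $x'(t)=A_1(t)x(t)+\int_\tau^tN_1(t,s)x(s)\dd s+h(t)$ has exactly one absolutely continuous solution on $[\tau,T]$ with prescribed $x(\tau)$.
\end{itemize}

\subsection{Plan of the paper and comments on previous results}

In Sect.~\ref{sec:repr} we represent the tracking error and we prove a product rule, Lemma~\ref{lem:product}. This rule gives the synthesis in Sect.~\ref{sec:synthesis} and its state space form in Sect.~\ref{sec:state}.

Feedback formulas for Volterra systems based on Fredholm integral equations are found in~\cite{PY,HLY}. The Riccati system for~\eqref{eq:system} was introduced in~\cite{Pand18} when $A=0$ and $y=0$. Acquistapace and Bucci~\cite{AB} extended it to Hilbert spaces, with $y=0$ and a kernel which is scalar or commutes with the semigroup, and they proved that its solution is unique. Riccati equations for stochastic Volterra equations are studied in~\cite{WYZ,HW}. The paper~\cite{MWZ} builds on that theory to treat a class of stochastic delay systems which includes integrodifferential equations. We do not address these more general settings.

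The proof in~\cite{Pand24} starts from a Fredholm equation on $[\tau,T]$ and studies its resolvent kernel as a function of three variables. The regularity so obtained is transferred to the optimal pair and then to $W_\tau$. Dynamic programming gives an identity from which the equations are read off, and a separate computation gives their operator form. Here all these steps are replaced by Lemma~\ref{lem:product}. Since the solution of the Riccati system is written down at the outset, we need no fixed point or continuation argument for a nonlinear equation either.

Several of the ideas we use are known. Completion of the square is classical (see~\cite{Brockett}). So is the solution of terminal cost problems by means of the error predicted under zero control and the inverse of the identity plus a Gramian (see~\cite{HBB}). A predicted trajectory is used as the state of a Volterra equation in~\cite{PY,WYZ,HW}. The papers closest to ours in method are Abi Jaber's~\cite[Sect.~2.4]{AJ}, on Laplace transforms of quadratic functionals of Gaussian processes, and~\cite[Sect.~5.3]{AMP}, on portfolio selection. There an operator Riccati equation is obtained by differentiating the inverse of the identity plus a covariance operator on $L^2(0,T)$. Our formula~\eqref{eq:Pidot} is the same device, and~\cite{AJ} points out its relation to the variation formula of Bellman and Krein for the Fredholm resolvent. What we add is the observation that all the functions which enter the tracking problem have the same form~\eqref{eq:class}, so that one differentiation proves the whole synthesis.

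\section{Representation of the tracking error and a product rule}\label{sec:repr}

We regard the tracking error $Cw-y$ as an element of the \emph{fixed} space
\[
\HH=L^2(0,T;\R^p)\,.
\]
Let $\HH_t$ be the subspace of the functions which vanish on $(0,t)$, and let $\chi_t$ be the orthogonal projection onto $\HH_t$, i.e.\ multiplication by the indicator function of $(t,T)$. A star denotes the adjoint, and $a^*b$ is the inner product of $a,b\in\HH$. A $p\times d$ matrix function with columns in $\HH$ is identified with an operator from $\R^d$ to $\HH$. By Fubini's theorem, integrals of $\HH$-valued functions can be computed pointwise.

Let $G\in C^1([0,T];\R^{p\times d})$ be the solution of
\begin{equation}\label{eq:G}
G'(t)=G(t)A+\int_0^tG(t-s)N(s)\dd s\,,\qquad G(0)=C
\end{equation}
(apply (V) to $G^*$). For $0\le s\le t\le T$ we define $E(t),F(s,t):\R^d\to\HH_t$ and $g(t)\in\HH_t$ by
\begin{equation}\label{eq:EFg}
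\begin{gathered}
{[E(t)]}(\theta)=\begin{cases}G(\theta-t)&\text{if }\theta>t\,,\\ 0&\text{if }\theta\le t\,,\end{cases}\\
F(s,t)=\int_t^TE(r)N(r-s)\dd r\,,\qquad g(t)=-\chi_ty\,.
\end{gathered}
\end{equation}
These functions are continuous in norm, by dominated convergence. Finally, we put
\begin{equation}\label{eq:Y}
Y_t(\Xi)=E(t)\hat\xi+\int_0^tF(s,t)\tilde\xi(s)\dd s+g(t)\,,\qquad \Xi=(\hat\xi,\tilde\xi)\in M_t^2\,.
\end{equation}
The next lemma shows that $Y_t(\Xi)$ is the tracking error on $(t,T)$ when the system starts from $\Xi$ and no control is applied.

\begin{Lemma}\label{lem:repr}
With $C$ regarded as a constant function, we have
\begin{equation}\label{eq:Erepr}
E(t)=\chi_tC+\int_t^T\left[E(r)A+F(r,r)\right]\dd r\,,\qquad 0\le t\le T\,.
\end{equation}
Along every solution of~\eqref{eq:system} we have
\begin{equation}\label{eq:Yrepr}
Y_t(\Xi_t)=\chi_t(Cw-y)-\int_t^TE(r)Bu(r)\dd r\,,\qquad \tau\le t\le T\,.
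\end{equation}
\end{Lemma}

\begin{proof}
All the terms vanish on $(0,t)$, so we evaluate them at a point $\theta>t$. For $r<\theta$, Eq.~\eqref{eq:G} gives
\[
G'(\theta-r)=G(\theta-r)A+\int_r^\theta G(\theta-\rho)N(\rho-r)\dd\rho=\left[E(r)A+F(r,r)\right](\theta)\,.
\]
Integration over $r\in(t,\theta)$ proves~\eqref{eq:Erepr}. The same equality and~\eqref{eq:system} give
\begin{multline*}
\frac{\mathrm d}{\mathrm dr}\left[G(\theta-r)w(r)\right]
=G(\theta-r)\left[\int_0^rN(r-s)w(s)\dd s+Bu(r)\right]\\
-\left[\int_r^\theta G(\theta-\rho)N(\rho-r)\dd\rho\right]w(r)\,.
\end{multline*}
We integrate over $r\in(t,\theta)$. By Fubini's theorem the last term cancels the contribution of $s\in(t,r)$, and we are left with
\[
Cw(\theta)=G(\theta-t)w(t)+\int_t^\theta G(\theta-r)\left[\int_0^tN(r-s)w(s)\dd s+Bu(r)\right]\dd r\,.
\]
Subtracting $y(\theta)$ we get~\eqref{eq:Yrepr}.
\end{proof}

\subsection{The Gramian and the product rule}

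We introduce the following operators on $\HH$:
\[
\Gamma(t)=\int_t^TE(r)BB^*E^*(r)\dd r\,,\qquad \Pi(t)=\left(I+\Gamma(t)\right)^{-1}.
\]
The Gramian $\Gamma(t)$ is selfadjoint, nonnegative and of class $C^1$ in the operator norm. Hence $\Pi(t)$ exists, is selfadjoint and of class $C^1$, and
\begin{equation}\label{eq:Pidot}
\Pi'(t)=\Pi(t)E(t)BB^*E^*(t)\Pi(t)\,.
\end{equation}
If $h\perp\HH_t$ then $E^*(r)h=0$ for every $r\ge t$. Therefore
\begin{equation}\label{eq:past}
\Pi(t)h=h\qquad\text{for every } h\perp\HH_t\,.
\end{equation}

Now we observe that $E$, $F(s,\cdot)$, $g$ and $t\mapsto Y_t(\Xi_t)$ have a common structure. We say that a function $a:[\sigma,T]\to\HH$, where $0\le\sigma<T$, \emph{has the data $(a_0,a_1)$} when
\begin{equation}\label{eq:class}
a(t)=\chi_ta_0+\int_t^Ta_1(r)\dd r\,,\qquad a_0\in\HH\,,\quad a_1\in L^1(\sigma,T;\HH)\,,\quad a_1(r)\in\HH_r\,.
\end{equation}
Such a function is continuous, $a(t)\in\HH_t$ and $a(T)=0$. In general it is not differentiable in $\HH$, because of the moving cut-off $\chi_t$. Nevertheless we have:

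\begin{Lemma}[product rule]\label{lem:product}
Let $a$ and $b$ have the data $(a_0,a_1)$ and $(b_0,b_1)$ on $[\sigma,T]$. Then $t\mapsto a^*(t)\Pi(t)b(t)$ is absolutely continuous, it vanishes at $T$, and a.e.
\begin{equation}\label{eq:product}
-\frac{\mathrm d}{\mathrm dt}\left(a^*\Pi b\right)
=a_0^*(t)b_0(t)+a_1^*\Pi b+a^*\Pi b_1-\left(a^*\Pi E\right)BB^*\left(E^*\Pi b\right).
\end{equation}
Here all the functions are evaluated at $t$, and the first term on the right is an inner product in $\R^p$. If the data are continuous on $[\sigma,T]$, then $a^*\Pi b$ is of class $C^1$ and~\eqref{eq:product} holds everywhere.
\end{Lemma}

\begin{proof}
We remove the cut-off. The function
\[
\alpha(t)=a(t)+(I-\chi_t)a_0=a_0+\int_t^Ta_1(r)\dd r
\]
is absolutely continuous and $\alpha'=-a_1$. We define $\beta$ from $b$ in the same way. Since $\alpha(t)-a(t)$ and $\beta(t)-b(t)$ are orthogonal to $\HH_t$, property~\eqref{eq:past} gives
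\[
a^*\Pi b=\alpha^*\Pi\beta-\int_0^ta_0^*(\theta)b_0(\theta)\dd\theta\,.
\]
The right side is absolutely continuous and, by~\eqref{eq:Pidot}, its derivative is
\[
-a_1^*\Pi\beta-\alpha^*\Pi b_1+\left(\alpha^*\Pi E\right)BB^*\left(E^*\Pi\beta\right)-a_0^*(t)b_0(t)\,.
\]
The vectors $a_1(t)$, $b_1(t)$ and the columns of $E(t)$ belong to $\HH_t$. So, again by~\eqref{eq:past}, we can replace $\alpha$, $\beta$ with $a$, $b$ in this expression. This is~\eqref{eq:product}. Its right side is continuous when the data are continuous, and the last statement follows.
\end{proof}

Applied column by column, the lemma holds unchanged when the values of $a$ or $b$ are operators from $\R^d$ to $\HH$.

\section{The dissipation identity and the synthesis of the optimal control}\label{sec:synthesis}

For $0\le s,\nu\le t\le T$ we \emph{define}
\begin{equation}\label{eq:coeff}
\begin{aligned}
P_0(t)&=E^*(t)\Pi(t)E(t)\,, &\qquad d_1(t)&=E^*(t)\Pi(t)g(t)\,,\\
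P_1(s,t)&=E^*(t)\Pi(t)F(s,t)\,, & d_2(s,t)&=F^*(s,t)\Pi(t)g(t)\,,\\
P_2(s,\nu,t)&=F^*(s,t)\Pi(t)F(\nu,t)\,, & M(t)&=g^*(t)\Pi(t)g(t)\,.
\end{aligned}
\end{equation}
These functions are jointly continuous, $P_0=P_0^*$ and $P_2(s,\nu,t)=P_2^*(\nu,s,t)$. The matrices $P_i$ do not depend on $y$. At time $t$ the coefficients $d_1$, $d_2$, $M$ depend only on $y|_{[t,T]}$, and they vanish if $y=0$. Below, a dot denotes the derivative with respect to $t$. On the boundary of a domain, derivatives are understood as continuous extensions.

\begin{Theorem}\label{thm:synthesis}
Let $N$ and $y$ be continuous on $[0,T]$.
\begin{enumerate}
\item\label{it:eq} The functions~\eqref{eq:coeff} and their derivatives with respect to $t$ are jointly continuous. The six functions vanish for $t=T$. They solve the Riccati system
\begin{subequations}\label{eq:all}
\begin{align}
-\dot P_0(t)&=C^*C+A^*P_0(t)+P_0(t)A+P_1(t,t)+P_1^*(t,t)\notag\\
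&\qquad-P_0(t)BB^*P_0(t)\,,\label{eq:P0}\\
-\dot P_1(s,t)&=A^*P_1(s,t)+P_2(t,s,t)+P_0(t)N(t-s)\notag\\
&\qquad-P_0(t)BB^*P_1(s,t)\,,\label{eq:P1}\\
-\dot P_2(s,\nu,t)&=N^*(t-s)P_1(\nu,t)+P_1^*(s,t)N(t-\nu)\notag\\
&\qquad-P_1^*(s,t)BB^*P_1(\nu,t)\label{eq:P2}
\end{align}
and the equations
\begin{align}
-\dot d_1(t)&=-C^*y(t)+A^*d_1(t)+d_2(t,t)-P_0(t)BB^*d_1(t)\,,\label{eq:d1}\\
-\dot d_2(s,t)&=N^*(t-s)d_1(t)-P_1^*(s,t)BB^*d_1(t)\,,\label{eq:d2}\\
-\dot M(t)&=\|y(t)\|^2-\|B^*d_1(t)\|^2\,.\label{eq:M}
\end{align}
\end{subequations}
System~\eqref{eq:all} has no other solution with this regularity and these final values.

\item\label{it:value} For every $\tau\in[0,T)$ and every $\Xi_\tau=(\hat\xi,\tilde\xi)\in M^2_\tau$,
\begin{multline}\label{eq:value}
W_\tau(\Xi_\tau)=\hat\xi^*P_0(\tau)\hat\xi+2\hat\xi^*\int_0^\tau P_1(s,\tau)\tilde\xi(s)\dd s\\
+\int_0^\tau\!\!\int_0^\tau\tilde\xi^*(s)P_2(s,\nu,\tau)\tilde\xi(\nu)\dd\nu\dd s\\
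+2\hat\xi^*d_1(\tau)+2\int_0^\tau\tilde\xi^*(s)d_2(s,\tau)\dd s+M(\tau)\,.
\end{multline}

\item\label{it:feedback} For every such initial condition there is exactly one optimal control. It is of class $C^1$ on $[\tau,T]$ and it is characterized by the feedback law $u=-k$, where
\begin{equation}\label{eq:feedback}
k(t)=B^*\left[P_0(t)w(t)+\int_0^tP_1(s,t)w(s)\dd s+d_1(t)\right].
\end{equation}

\item\label{it:diss} For every $u\in L^2(\tau,T;\R^m)$ and every $t\in[\tau,T]$ we have the dissipation identity
\begin{equation}\label{eq:diss}
\int_\tau^t\left[\|Cw-y\|^2+\|u\|^2\right]\dd r+W_t(\Xi_t)
=W_\tau(\Xi_\tau)+\int_\tau^t\|u+k\|^2\dd r\,.
\end{equation}
\end{enumerate}
\end{Theorem}

The proof is divided into four steps.

\paragraph{Step 1: the differential equations.}
By~\eqref{eq:EFg} and~\eqref{eq:Erepr}, the functions $E$ and $g$ (on $[0,T]$) and $F(s,\cdot)$ (on $[s,T]$) have the continuous data listed in this table:
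\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c}
a(t)&a_0&a_1(t)\\ \hline
E(t)&C&E(t)A+F(t,t)\\
F(s,t)&0&E(t)N(t-s)\\
g(t)&-y&0
\end{array}
\]
Equations \eqref{eq:P0}--\eqref{eq:M} are, term by term, formula~\eqref{eq:product} for the pairs
\[
(E,E)\,,\quad (E,F(s,\cdot))\,,\quad (F(s,\cdot),F(\nu,\cdot))\,,\quad (E,g)\,,\quad (F(s,\cdot),g)\,,\quad (g,g)\,.
\]
For instance, the second pair gives $a_0^*b_0=0$ and
\begin{align*}
a_1^*\Pi b&=A^*P_1(s,t)+P_2(t,s,t)\,, & a^*\Pi b_1&=P_0(t)N(t-s)\,,\\
a^*\Pi E&=P_0(t)\,, & E^*\Pi b&=P_1(s,t)\,.
\end{align*}
Lemma~\ref{lem:product} gives also the final conditions. The derivatives are jointly continuous because the right sides of~\eqref{eq:all} are.

\paragraph{Step 2: completion of the square.}
Let $V_t(\Xi)=Y_t(\Xi)^*\,\Pi(t)\,Y_t(\Xi)$, so that $V_T=0$. By~\eqref{eq:Y} and~\eqref{eq:coeff}, $V_\tau(\Xi_\tau)$ is the right side of~\eqref{eq:value} and, along any solution of~\eqref{eq:system},
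\[
k(t)=B^*E^*(t)\Pi(t)Y_t(\Xi_t)\,.
\]
By~\eqref{eq:Yrepr}, the function $t\mapsto Y_t(\Xi_t)$ has the data $(Cw-y,\,-EBu)$ on $[\tau,T]$. We take it as both $a$ and $b$ in~\eqref{eq:product}:
\[
-\frac{\mathrm d}{\mathrm dt}V_t(\Xi_t)=\|Cw-y\|^2-2u^*k-\|k\|^2=\|Cw-y\|^2+\|u\|^2-\|u+k\|^2\,.
\]
Integration gives~\eqref{eq:diss} with $V$ in the place of $W$. In particular, for $t=T$,
\begin{equation}\label{eq:square}
J_\tau(\Xi_\tau;u)=V_\tau(\Xi_\tau)+\int_\tau^T\|u+k\|^2\dd r\,.
\end{equation}

\paragraph{Step 3: the optimal control.}
A control satisfies $u=-k$ precisely when it is obtained, through~\eqref{eq:feedback}, from a solution of the closed loop equation
\[
w'(t)=\left[A-BB^*P_0(t)\right]w(t)+\int_0^t\left[N(t-s)-BB^*P_1(s,t)\right]w(s)\dd s-BB^*d_1(t)
\]
with initial state $\Xi_\tau$. The integral over $(0,\tau)$ is a known continuous function of $t$. So, by (V), there is exactly one such solution, and it is of class $C^1$ on $[\tau,T]$. By~\eqref{eq:square}, the corresponding control is the unique optimal control, and $W=V$. This control is of class $C^1$ by~\eqref{eq:feedback} and Step~1. Statements \ref{it:value}--\ref{it:diss} are proved.

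\paragraph{Step 4: uniqueness of the solution of~\eqref{eq:all}.}
Given two solutions, let $\delta(t)$ be the largest norm of the differences of their six components at time $t$, as $s$ and $\nu$ vary in $[0,t]$. Both solutions are bounded, and the right sides of~\eqref{eq:all} are polynomials, with bounded coefficients, in the values of the unknowns at time $t$. Integrating from $t$ to $T$ we get $\delta(t)\le c\int_t^T\delta(r)\dd r$ for a constant $c$. Gronwall's inequality gives $\delta=0$. \qed

\begin{Remark}
The dissipation inequality of~\cite{Pand24} follows by dropping the last integral in~\eqref{eq:diss}. When $u$ is continuous, \eqref{eq:diss} shows that $t\mapsto W_t(\Xi_t)$ is of class $C^1$, and so we get the differential form of the inequality too. Step~4 is an addition to the statements in~\cite{Pand24}; compare the uniqueness theorem in~\cite{AB}.
\end{Remark}

\subsection{A by-product: the regularity of the resolvent kernel}

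This subsection is not used elsewhere. It shows that the auxiliary theorem in \cite[Sect.~2.1]{Pand24}, on which the original proof rests, can also be read off from $\Pi$. In our notation, that theorem concerns the solution of
\[
R(t,r;\tau)+\int_\tau^TE^*(t)E(\nu)BB^*R(\nu,r;\tau)\dd\nu=E^*(t)E(r)BB^*\,,\qquad t,r\in[\tau,T]\,.
\]
It states that $R$ is bounded and Lipschitz continuous in $(t,r)$, uniformly in $\tau$; that it is of class $C^1$ in $(t,r)$ on each side of the diagonal, up to the boundary; and that it is of class $C^1$ in $\tau$.

The equation says that $R(t,r;\tau)=E^*(t)h$, where
\[
h=E(r)BB^*-\int_\tau^TE(\nu)BB^*R(\nu,r;\tau)\dd\nu=E(r)BB^*-\Gamma(\tau)h\,.
\]
Hence its unique solution is
\[
R(t,r;\tau)=S(t,r;\tau)BB^*\,,\qquad S(t,r;\tau)=E^*(t)\Pi(\tau)E(r)\,.
\]
The function $S$ is continuous on $[0,T]^3$ and of class $C^1$ in $\tau$. Moreover $S(t,r;\tau)=\int_t^TG^*(\theta-t)q(\theta)\dd\theta$, where $q=\Pi(\tau)E(r)=E(r)-\Gamma(\tau)q$, that is
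\[
q(\theta)=[E(r)](\theta)-\int_\tau^\theta G(\theta-\nu)BB^*S(\nu,r;\tau)\dd\nu\,,\qquad \theta\ge\tau\,.
\]
So, for $t\ne r$, we have $\partial_tS=-C^*q(t)-\int_t^TG'(\theta-t)^*q(\theta)\dd\theta$. This function is bounded uniformly in $\tau$ and is continuous up to the boundary on each side of the diagonal. The same holds for $\partial_rS$, since $S(t,r;\tau)=S^*(r,t;\tau)$. All the stated properties follow.

\section{The synthesis in the state space with finite memory}\label{sec:state}

As in \cite[Sect.~4]{Pand24}, we now record the history backward from the present time. The state at time $t>0$ is $X=(\hat x,\tilde x)\in M^2_t$, with $\hat x=w(t)$ and $\tilde x(s)=w(t-s)$. The history then obeys a transport equation, and the state, input and output operators are
\begin{gather*}
\Dom\cA_t=\left\{(\hat x,\tilde x)\in M_t^2\,:\ \tilde x\in H^1(0,t;\R^d)\,,\ \tilde x(0)=\hat x\right\},\\
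\cA_tX=\left(A\hat x+\int_0^tN(s)\tilde x(s)\dd s\,,\ -\tilde x'\right),\qquad
\cB u=(Bu,0)\,,\qquad \cC X=C\hat x\,.
\end{gather*}
The coefficients of the synthesis are collected in the vector $\bd(t)=(d_1(t),d_2(t-\cdot,t))\in M_t^2$ and in the operator
\[
\cP(t)X=\begin{bmatrix}
P_0(t)\hat x+\int_0^tP_1(t-\nu,t)\tilde x(\nu)\dd\nu\\[1mm]
P_1^*(t-\cdot,t)\hat x+\int_0^tP_2(t-\cdot,t-\nu,t)\tilde x(\nu)\dd\nu
\end{bmatrix}.
\]

The space depends on $t$, so we must say what is kept fixed when we differentiate. We take $X\in\Dom\cA_T$ and we use the same letter for its restriction to $(0,t)$. Every element of $\Dom\cA_t$ is such a restriction, and the formulas below show that the derivatives at $t$ do not depend on the extension chosen. Brackets denote the inner product of $M_t^2$, $\R^m$ or $\R^p$.

\begin{Theorem}\label{thm:operator}
Let $N$ and $y$ be continuous on $[0,T]$ and let $X,\Omega\in\Dom\cA_T$. Then $\cP(T)=0$, $\bd(T)=0$, the functions $\langle\Omega,\cP(t)X\rangle$ and $\langle\bd(t),X\rangle$ are of class $C^1$ and, for $0<t\le T$,
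\begin{align}
-\frac{\mathrm d}{\mathrm dt}\langle\Omega,\cP(t)X\rangle
&=\langle\cC\Omega,\cC X\rangle+\langle\cA_t\Omega,\cP(t)X\rangle+\langle\cP(t)\Omega,\cA_tX\rangle\notag\\
&\qquad-\langle\cB^*\cP(t)\Omega,\cB^*\cP(t)X\rangle\,,\label{eq:opP}\\
-\frac{\mathrm d}{\mathrm dt}\langle\bd(t),X\rangle
&=-\langle y(t),\cC X\rangle+\left\langle\bd(t),\left(\cA_t-\cB\cB^*\cP(t)\right)X\right\rangle.\label{eq:opd}
\end{align}
\end{Theorem}

\begin{proof}
We define $\cO(t):M_t^2\to\HH_t$ by
\[
\cO(t)X=E(t)\hat x+\int_0^tF(t-\nu,t)\tilde x(\nu)\dd\nu\,.
\]
Then $\cO\cB=EB$ and, by~\eqref{eq:coeff}, $\cP=\cO^*\Pi\cO$ and $\bd=\cO^*\Pi g$. We claim that
\begin{equation}\label{eq:Orepr}
\cO(t)X=\chi_t\,\cC X+\int_t^T\cO(r)\cA_rX\dd r\qquad\text{for every }X\in\Dom\cA_T\,.
\end{equation}
Both sides depend continuously on $\tilde x\in H^1(0,T;\R^d)$, so it is enough to prove the claim when $\tilde x\in C^1$. In this case the function
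\[
\varphi(t)=\cO(t)X-E(t)\hat x=\int_0^tF(s,t)\tilde x(t-s)\dd s
\]
is of class $C^1$ and $\varphi(T)=0$. Since $\partial_tF(s,t)=-E(t)N(t-s)$ and $\tilde x(0)=\hat x$,
\begin{align*}
-\varphi'(t)&=-F(t,t)\hat x+E(t)\int_0^tN(s)\tilde x(s)\dd s-\int_0^tF(s,t)\tilde x'(t-s)\dd s\\
&=\cO(t)\cA_tX-\left[E(t)A+F(t,t)\right]\hat x\,.
\end{align*}
We integrate from $t$ to $T$ and we add~\eqref{eq:Erepr} applied to $\hat x$. The result is~\eqref{eq:Orepr}.

Thus $\cO(\cdot)X$ has the data $(\cC X,\ r\mapsto\cO(r)\cA_rX)$. These data are continuous, because $E$ and $F$ are continuous and $\tilde x'$ is integrable. Lemma~\ref{lem:product} gives~\eqref{eq:opP} for the pair $(\cO\Omega,\cO X)$ and~\eqref{eq:opd} for the pair $(g,\cO X)$. The final conditions hold since $\cO(T)=0$.
\end{proof}

\section{Conclusion}

For the finite horizon tracking problem~\eqref{eq:system}--\eqref{eq:cost}, with continuous kernel and reference signal, the coefficients of the synthesis are the inner products~\eqref{eq:coeff} of three explicit functions, with weight $(I+\Gamma(t))^{-1}$. The product rule~\eqref{eq:product}, applied to these functions, gives the equations of the coefficients. Applied along a trajectory, it gives the dissipation identity and the optimal feedback. Applied to a fixed state, it gives the operator equations in the space with finite memory.

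\end{document}
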